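\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Approx}{\mathsf{Approx}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Private Wasserstein Barycenters with Exponentially Small Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the differentially private (DP) computation of a $p$-Wasserstein barycenter with $m$ equally weighted atoms, for $k$ distributions of $n$ points in $\R^d$. Gu, Kunapuli, Bun, Chien and Greenewald reduced this problem to non-private approximation, at an additive error of $\tilde O((\epsilon n)^{-1/d})$. We give a polynomial-time $\epsilon$-DP reduction with the same approximation ratio and additive error $\exp\big(-\Omega\big(\frac{\epsilon nk}{m(d+\log\epsilon nk)}\big)\big)$. It holds for worst-case data once $\epsilon n$ exceeds a polynomial in $m$ that does not depend on $d$. We prove that the exponent is optimal apart from the logarithmic term. For all other $m$, we obtain additive error $\tilde O((\epsilon n)^{-\min(1,p/d)})$.
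\end{abstract}

\section{Introduction}

Differential privacy \citep{dwork2006} limits what a published summary of a dataset reveals about any one person. For geometric summaries, it usually costs an additive error. In private clustering, for example, the best non-private approximation ratio can be nearly matched \citep{ghazi2020}, but the average cost must suffer an additive error at least inversely proportional to the number of points \citep{gupta2010,peter2024}. The reason is that an optimal cluster may consist of a single person.

The Wasserstein barycenter \citep{agueh2011} summarizes several populations by one distribution that is close to all of them in transport cost. \citet{gu2025} initiated its study under DP. They consider $k$ populations of $n$ people, and a barycenter made of $m$ equally weighted synthetic points. Their main result (Theorem 4.5 there) takes a non-private algorithm with ratio $z$ and additive error $t$, and gives an $\epsilon$-DP algorithm with ratio $z(1+\gamma)$ and additive error
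\begin{equation}\label{eq:old}
\tilde O\big((\epsilon n)^{-1/d}+t\big).
\end{equation}
This bound requires $n$ to be exponential in $d$, and it does not improve with $k$. For clusterable data they also give an $(\epsilon,\delta)$-DP algorithm whose error decays as $(\epsilon nk)^{-p/(2p+1)}$, plus the unclustered mass. We know of no later improvement to either bound.

A barycenter with equal weights has no small clusters, since each atom serves $nk/m$ people. The obstruction from clustering therefore does not apply, and we ask:
\begin{center}
\textit{How small can the additive error of a private barycenter be?}
\end{center}

\paragraph{Contributions} We use the privacy model and the non-private subroutine of \citet{gu2025}. We make no clusterability assumption.
\begin{itemize}
\item If $\epsilon n\ge\operatorname{poly}(m)$, we keep pure DP, polynomial time and the ratio $z(1+\gamma)$, and we replace \eqref{eq:old} by
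\[
O\Big(\exp\Big(-\Omega\Big(\frac{\epsilon nk}{m(d+\log\epsilon nk)}\Big)\Big)+t\Big);
\]
see Theorem \ref{thm:main}. The number of people needed is now linear in $d$ and nearly logarithmic in the inverse error. In fixed dimension, $\epsilon n\ge\tilde\Omega(m^2)$ suffices. Under $(\epsilon,\delta)$-DP, the dependence on $d$ drops to $\sqrt d$.
\item For every $m\le n$, we replace \eqref{eq:old} by $\tilde O((\epsilon n)^{-\min(1,p/d)}+t)$; see Theorem \ref{thm:allm}. This improves the exponent whenever $p>1$ and $d>1$.
\item When $m$ divides $n$, every $\epsilon$-DP algorithm has additive error $\Omega(m^{-p/d}\exp(-p\epsilon nk/(md)))$, whatever its ratio and running time; see Theorem \ref{thm:lower}.
\end{itemize}
Appendix \ref{app:related} discusses related work and the origin of the techniques that we borrow.

\section{Preliminaries}

\paragraph{Notation} The norm $\|\cdot\|$ is Euclidean, $B_x(R)$ is a closed ball, and $B:=B_0(1/2)$. For a closed convex set $A$, we write $P_A$ for the projection onto $A$, which is $1$-Lipschitz. We write $f_\sharp\mu$ for a pushforward, and $\log$ has base $2$. The parameters $p\ge1$, $z\ge1$ and $\gamma\in(0,1)$ are fixed. Implied constants and degrees of polynomials may depend on these three and on nothing else. Failure probabilities are denoted by $\xi$, and $\tilde O$ hides logarithmic factors. Running times are in the usual model with real arithmetic and exact sampling.

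\begin{definition}[$(\epsilon,\delta)$-DP]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mu)\in E]\le e^\epsilon\Pr[\mathcal A(\mu')\in E]+\delta$ for all events $E$ and all neighboring datasets $\mu,\mu'$. It is $\epsilon$-DP if this holds with $\delta=0$.
\end{definition}

\begin{definition}[Wasserstein distance]
$W_p^p(\mu,\nu)$ is the minimum of $\mathbb E\|X-Y\|^p$ over all couplings of $X\sim\mu$ and $Y\sim\nu$.
\end{definition}

Appendix \ref{app:lemmata} collects the standard mechanisms and estimates that we use.

\section{Problem statement}

An \emph{instance} is a tuple $\mu=(\mu_1,\dots,\mu_k)$ of finitely supported probability measures. Its \emph{pooled measure} is $\bar\mu:=\frac1k\sum_i\mu_i$. For two instances, let $\TV(\mu,\mu'):=\frac1{2k}\sum_{i,x}|\mu_i(x)-\mu_i'(x)|$.

\begin{definition}[Neighboring datasets]
A dataset is an instance with $\mu_i=\frac1n\sum_{a=1}^n\delta_{x_{i,a}}$ and all $x_{i,a}\in B$. Points may repeat. Two datasets are neighboring if they differ in one of the $N:=nk$ points.
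\end{definition}

Fix $m\le n$. We identify a tuple $y=(y_1,\dots,y_m)$ of points, not necessarily distinct, with $\frac1m\sum_j\delta_{y_j}$.

\begin{definition}[Approximate Wasserstein barycenter]
Let $\cost_\mu(\nu):=\frac1k\sum_iW_p^p(\mu_i,\nu)$ and $\OPT_\mu:=\min_y\cost_\mu(y)$. A tuple $y$ is a $(z,t)$-approximation if $\cost_\mu(y)\le z\,\OPT_\mu+t$.
\end{definition}

The triangle inequality and Minkowski's inequality give
\begin{equation}\label{eq:mink}
\big|\cost_\mu(y)^{1/p}-\cost_{\mu'}(y)^{1/p}\big|\le\Big(\frac1k\sum_iW_p^p(\mu_i,\mu_i')\Big)^{1/p}.
\end{equation}

\begin{definition}[Plan]
A plan for $\mu$ is an array $\pi_i(x,j)\ge0$ with $\sum_j\pi_i(x,j)=\mu_i(x)$ and $\sum_x\pi_i(x,j)=1/m$. For any array $\pi$, let
\[
c(\pi,y):=\frac1k\sum_{i,x,j}\pi_i(x,j)\|x-y_j\|^p,\qquad
\|\pi\|_{\rm col}:=\max_{j}\frac1k\sum_{i,x}|\pi_i(x,j)|.
\]
\end{definition}

Thus $\cost_\mu(y)$ is the minimum of $c(\pi,y)$ over plans for $\mu$. Our hypothesis is that of \citet[Theorem 4.5]{gu2025}.

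\begin{assumption}\label{asmp}
There is a non-private algorithm $\Approx$ that returns a $(z,t)$-approximation for any dataset in time $2^{O(d)}\operatorname{poly}(n,k)$.
\end{assumption}

By projecting, we may assume that its output lies in $B^m$. We treat $\Approx$ as deterministic. A randomized algorithm can be repeated and its cheapest output kept, since we run it only on data that are already private.

\section{A robust coreset approach}\label{sec:main}

Private counts misplace a little mass, and transporting that mass across $B$ would cost far more than the error we aim for. We therefore treat the misplaced mass as contamination, and first show how to compute barycenters from contaminated data. Let
\[
\kappa(\eta):=4p\,3^{p-1}(m\eta)^{1/p}.
\]
Our key lemma says that contamination well below $1/m$ nearly preserves the \emph{difference} between the costs of two candidates. Its error is relative and does not involve the diameter of the data.

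\begin{lemma}[Exchange inequality]\label{lem:exchange}
Let $\mu,\mu'$ be instances with $\TV(\mu,\mu')\le\eta\le\frac1{2m}$, and let $y,y'$ be $m$-tuples. Let $\pi'$ be an optimal plan from $\mu'$ to $y$. Then there is a plan $\pi$ for $\mu$ with $\|\pi-\pi'\|_{\rm col}\le2\eta$ and
\[
c(\pi,y)+\cost_{\mu'}(y')\le(1+\kappa(\eta))\big(\cost_{\mu'}(y)+\cost_\mu(y')\big).
\]
\end{lemma}

\begin{proof}[Proof (sketch)]
Swap the two optimal plans along alternating paths. Each path visits each atom at most once, and equal weights let us match the atoms of $y$ and $y'$ cheaply. The full proof is in Appendix \ref{app:exchange}.
\end{proof}

Given a contaminated dataset $\tilde\mu$ and a tuple $y$, define an instance $\mathsf{Trim}_\eta(\tilde\mu,y)$ as follows. Find an array $\sigma\ge0$ that minimizes $c(\sigma,y)$ subject to
\[
\sum_j\sigma_i(x,j)\le\tilde\mu_i(x),\qquad\sum_x\sigma_i(x,j)\le\frac1m,\qquad\frac1k\sum_{i,x,j}\sigma_i(x,j)=1-\eta.
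\]
The $i$th measure of $\mathsf{Trim}_\eta(\tilde\mu,y)$ consists of the matched part of $\tilde\mu_i$ and the unmatched part of $y$:
\[
\sum_{x,j}\sigma_i(x,j)\,\delta_x+\sum_j\Big(\frac1m-\sum_x\sigma_i(x,j)\Big)\delta_{y_j}.
\]
Algorithm \ref{alg:robust} alternates between trimming and solving. By Lemma \ref{lem:exchange}, the effect of the contamination shrinks geometrically.

\begin{algorithm}[h]
\caption{$\mathsf{RobustBarycenter}$}\label{alg:robust}
\begin{algorithmic}[1]
\REQUIRE dataset $\tilde\mu$, parameters $\eta,S$
\STATE $y^0\gets(0,\dots,0)$
\FOR{$s=0,\dots,S$}
\STATE $\mu^s\gets\mathsf{Trim}_\eta(\tilde\mu,y^s)$ and $y^{s+1}\gets\Approx(\mu^s)$
\ENDFOR
\RETURN $\hat y:=y^{S+1}$, $\mu':=\mu^S$, and an optimal plan $\pi'$ from $\mu'$ to $\hat y$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:robust}
Suppose that $1/\eta$ is an integer and $z\kappa(2\eta)\le\beta\le\frac12$. Algorithm \ref{alg:robust} runs in time $2^{O(d)}\operatorname{poly}(N,S,1/\eta)$, and $\TV(\mu',\tilde\mu)\le\eta$. Every instance $\mu^\circ$ with $\TV(\mu^\circ,\tilde\mu)\le\eta$ has a plan $\pi^\circ$ with
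\[
c(\pi^\circ,\hat y)\le(1+7\beta)(z\,\OPT_{\mu^\circ}+t)+2^{-S}
\qquad\text{and}\qquad\|\pi^\circ-\pi'\|_{\rm col}\le4\eta.
\]
\end{proposition}

The proof is in Appendix \ref{app:robust}. It now suffices to release a coreset that is accurate outside a small fraction of the mass.

\begin{definition}[Robust coreset]
Let $G\subset B$ be finite, and let $g$ map each point to a nearest point of $G$, with a fixed rule for ties. Let $\tilde\mu$ be a dataset supported on $G$. The pair $(G,\tilde\mu)$ is an $(\eta,h)$-robust coreset of a dataset $\mu$ if $\TV(\tilde\mu,g_\sharp\mu)\le\eta$ and, after at most $4\eta N$ exceptional terms are omitted, $\frac1N\sum_{i,a}\|x_{i,a}-g(x_{i,a})\|^p\le h^p$.
\end{definition}

Algorithm \ref{alg:coreset} builds one. It finds a scale at which the pooled mass of the grid cells is nearly a multiple of $1/m$, and then refines the heavy cells. The number $L$ of refinements does not depend on the target precision $2^{-S}$. The parameters are
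\[
K:=\frac{2d}{\eta\xi},\qquad L:=\Big\lceil\log\frac{2K}\beta\Big\rceil,\qquad T:=\big\lceil m(10/\beta)^d\big\rceil.
\]

\begin{algorithm}[h]
\caption{$\mathsf{RobustCoreset}^\epsilon$}\label{alg:coreset}
\begin{algorithmic}[1]
\REQUIRE dataset $\mu$, parameters $\beta,\eta,\xi,S$
\STATE For $0\le s\le S$, draw a uniformly shifted grid of cubes of diameter $K2^{-s}$. Let $q_s:=\sum_Q\dist(\bar\mu(Q),\frac1m\mathbb Z)$, summed over its cells. Scan $q_S,q_{S-1},\dots,q_0$ by Lemma \ref{lem:svt}, with threshold $2\eta$ and budget $\epsilon/4$. Keep the grid at which the scan stops (the last grid if it never stops), and call its cell diameter $R$.
\STATE Among the cells that meet $[-\frac12,\frac12]^d$, select a set $H_0$ of $4m$ cells by Lemma \ref{lem:top}, with budget $\epsilon/4$.
\STATE For $1\le\ell\le L$, split the cells of $H_0$ into cubes of diameter $r_\ell:=R2^{-\ell}$. Select a set $H_\ell$ of $T$ of them by Lemma \ref{lem:top}, with budget $\epsilon/(4L)$.
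\STATE Let $G$ consist of the projections onto $B$ of the centers of the cells in $H_0\cup\dots\cup H_L$.
\STATE Add Laplace noise of scale $8/(\epsilon n)$ to each entry of each $g_\sharp\mu_i\in\R^G$. Let $\tilde\mu_i$ be an $n$-point empirical measure on $G$ that is $\ell_1$-closest to the result.
\RETURN $(G,\tilde\mu)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:coreset}
Let $\beta,\xi\in(0,\frac12]$, $0<\eta\le\frac1{4m}$ and $S\ge1$. Algorithm \ref{alg:coreset} is $\epsilon$-DP and runs in time $\operatorname{poly}(N,d,S,L,T)$. There is an absolute constant $C_0$ such that, if
\[
\epsilon n\ge C_0TL^2d/\eta\qquad\text{and}\qquad\epsilon N\ge C_0Sd/\eta,
\]
then with probability $1-5\xi$ it outputs an $(\eta,3\beta\rho)$-robust coreset, where $\rho:=\max(\OPT_\mu^{1/p},2^{-S})$.
\end{proposition}

The proof is in Appendix \ref{app:coreset}. Since $T$ is exponential in the dimension, we project the data first. An \emph{assignment} $w$ gives each index $(i,a)$ a probability vector $(w_j(i,a))_{j\in[m]}$. Its value is
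\[
\operatorname{val}(w;x):=\min_y\frac1N\sum_{i,a,j}w_j(i,a)\|x_{i,a}-y_j\|^p.
\]

\begin{theorem}[{\citealp[Theorem 1.3]{makarychev2019}}]\label{thm:jl}
Let $\beta,\xi\in(0,\frac14)$. Let $\Gamma\in\R^{d'\times d}$ have i.i.d.\ $\mathcal N(0,1/d')$ entries, where $d'$ is at least a large constant times $p^4\beta^{-2}\log\frac m{\beta\xi}$. With probability $1-\xi$, the values $\operatorname{val}(w;x)$ and $\operatorname{val}(w;\Gamma x)$ are within a factor $1+\beta$ of each other for all assignments $w$.
\end{theorem}

The original statement concerns partitions, and Appendix \ref{app:lemmata} derives this form from it. To recover the atoms in $\R^d$, we use the next lemma, proved in Appendix \ref{app:center}. Its tolerance $\theta$ will absorb both the privacy noise and the error in the assignment.

\begin{lemma}\label{lem:center}
For each $\beta\in(0,1)$ there are $\theta=\theta(p,\beta)>0$ and a deterministic polynomial-time procedure with the following property. Let $\sigma$ be a finitely supported probability measure on $B$, and let $\Phi(y):=\int\|x-y\|^pd\sigma(x)$. Given $S\ge1$, the procedure makes $J:=2S+1+\lceil\theta^{-2}\rceil$ adaptive queries $f:B\to B_0(1)\subset\R^d$. If each answer is within distance $\theta$ of $\int f\,d\sigma$, it returns a point $y$ with $\Phi(y)\le(1+\beta)\min\Phi+2^{-S}$.
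\end{lemma}

Algorithm \ref{alg:main} combines these pieces. We now state the main result, which we prove in Appendix \ref{app:main}.

\begin{algorithm}[h]
\caption{$\mathsf{PrivateBarycenter}^\epsilon$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE dataset $(x_{i,a})$, parameters $\beta,\eta,\xi_0,S,d_0$
\STATE If $d\le d_0$, set $\Pi\gets I/2$. Otherwise set $\Pi\gets\Gamma/2$, with $\Gamma\in\R^{d_0\times d}$ as in Theorem \ref{thm:jl}.
\STATE Set $u_{i,a}\gets P_B(\Pi x_{i,a})$ and $(G,\tilde\mu)\gets\mathsf{RobustCoreset}^{\epsilon/2}(u;\beta,\eta,\xi_0,S)$.
\STATE Set $(\hat y,\mu',\pi')\gets\mathsf{RobustBarycenter}(\tilde\mu;6\eta,S)$. If $d\le d_0$, \textbf{return} $2\hat y$.
\STATE Let $\phi_i(x,j):=\pi_i'(x,j)/\mu_i'(x)$, or $1/m$ if $\mu_i'(x)=0$. Set $w_j(i,a)\gets\phi_i(g(u_{i,a}),j)$.
\STATE Run $m$ copies of Lemma \ref{lem:center} in parallel. Answer a query $f$ of copy $j$ by $\frac mN\sum_{i,a}w_j(i,a)f(x_{i,a})$ plus fresh noise with density proportional to $\exp(-\|\cdot\|/b)$, where $b:=4mJ/(\epsilon N)$.
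\RETURN the $m$ resulting points
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption \ref{asmp}, there is a constant $C=C(p,\gamma,z)$ for which the following holds. Let $\epsilon>0$ and $\alpha,\xi\in(0,1)$, and put $\lambda:=\log(2m/\xi)$ and $\Lambda:=\log(4/\alpha)$. Suppose that
\begin{align}
\epsilon n&\ge C^{\min(d,\lambda)}m^2\lambda^2,\tag{A}\label{eq:A}\\
\epsilon nk&\ge Cm\Lambda(d+\log\Lambda).\tag{B}\label{eq:B}
\end{align}
Then an $\epsilon$-DP algorithm running in time $\operatorname{poly}(n,k,d,\Lambda,1/\xi)$ outputs a
\[
\big(z(1+\gamma),\ \alpha+2^{p+1}t\big)\text{-approximate $p$-Wasserstein barycenter}
\]
with probability $1-\xi$. For $\epsilon\le1$ and $\delta\in(0,\frac12]$, the same holds under $(\epsilon,\delta)$-DP with \eqref{eq:B} replaced by
\begin{equation}\tag{B$'$}\label{eq:Bp}
\epsilon nk\ge Cm\Lambda\big(\sqrt{d\log(1/\delta)}+\lambda\big).
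\end{equation}
\end{theorem}

Condition \eqref{eq:A} does not involve $\alpha$. In every dimension, it follows from $\epsilon n\ge(2m/\xi)^{C'}$ for a constant $C'$. Solving \eqref{eq:B} for $\alpha$ shows that under \eqref{eq:A} we may take
\[
\alpha=4\cdot2^{-\epsilon nk/(Cm(d+\log\epsilon nk))},
\]
the guarantee being trivial when this is at least $1$. The exponential mechanism over a net, by comparison, takes exponential time and guarantees additive error $\tilde O(md/(\epsilon nk))$.

\begin{remark}
For constant $m$, Assumption \ref{asmp} is not needed. Take a $\beta2^{-s}$-net of $B_x(2^{-s})$ for each data point $x$ and each $0\le s\le S$. An optimal atom at distance $\Delta$ from the data is within $2\beta\max(\Delta,2^{-S})$ of a net point. For small constant $\beta$ and $S=O(\Lambda)$, trying all $m$-tuples of net points is therefore a $(1+\gamma,\alpha)$-approximation in time $2^{O(d)}\operatorname{poly}(N,\Lambda)$. Theorem \ref{thm:main} turns it into a private polynomial-time approximation scheme.
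\end{remark}

\section{Approaches for larger supports}

We give three ways to proceed when \eqref{eq:A} fails. The proofs are in Appendix \ref{app:large}. The first applies to every $m$. It analyzes a private hierarchical histogram \citep{he2023} directly in $W_p$.

\begin{theorem}\label{thm:allm}
Under Assumption \ref{asmp}, for all $m\le n$, $\epsilon>0$ and $\xi\in(0,1)$, an $\epsilon$-DP algorithm running in time $\operatorname{poly}(n,k,d,\epsilon n)$ outputs a
\[
\Big(z(1+\gamma),\ \tilde O\big((\epsilon n)^{-\min(1,p/d)}\big)+2t\Big)\text{-approximation}
\]
with probability $1-\xi$.
\end{theorem}

The second pools the populations and loses a constant factor in the ratio.

\begin{corollary}\label{cor:pool}
In \eqref{eq:A} and in the error bound of Theorem \ref{thm:allm}, one may replace $\epsilon n$ by $\epsilon nk$. The ratio becomes $(2+z^{1/p})^p(1+\gamma)$, and the additive error grows by a constant factor.
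\end{corollary}

The third gives up efficiency.

\begin{proposition}\label{prop:ineff}
If $\epsilon nk\ge Cm(md\Lambda+\log(1/\xi))$ for a large enough $C=C(p,\gamma)$, then some $\epsilon$-DP algorithm outputs a $(1+\gamma,\alpha)$-approximation with probability $1-\xi$.
\end{proposition}

\section{A lower bound}

\begin{theorem}\label{thm:lower}
Let $s$ be a common divisor of $m$ and $n$. Suppose that on every dataset with $\OPT_\mu=0$, an $\epsilon$-DP algorithm outputs a probability measure of cost at most $\alpha$ with probability at least $\frac12$. Then
\[
\alpha\ge(8e)^{-p}s^{-p/d}\exp\Big(-\frac{p\,\epsilon nk}{sd}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. Since $\OPT_\mu=0$, the bound applies to every approximation ratio.

If $m$ divides $n$ and $\alpha\le(8em^{1/d})^{-2p}$, the choice $s=m$ gives $\epsilon nk\ge md\ln(1/\alpha)/(2p)$. Hence \eqref{eq:B} is necessary, up to the constant and the term $\log\Lambda=\log\log(4/\alpha)$ added to $d$. If instead $m$ and $n$ have a common divisor in $[\epsilon nk,2\epsilon nk]$, we get $\alpha=\Omega((\epsilon nk)^{-p/d})$. In that case, for $d\ge p$, the error in Corollary \ref{cor:pool} is optimal up to logarithms, and so is the error in Theorem \ref{thm:allm} when $k=O(1)$.

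\section{Conclusion}

With equally weighted atoms, the additive error due to privacy is exponentially small in the number of people per atom and per dimension. Our efficient algorithm attains this only under \eqref{eq:A}, and we do not know whether that condition is necessary. When it fails and $p=1$, our ratio-preserving efficient bound only matches \eqref{eq:old} up to logarithms. Even for $k=1$ and fixed $d$, our bounds leave open the range $\sqrt{\epsilon n}\ll m\ll\epsilon n$. We have treated only equally weighted populations. The constants are large, and we have not tested the algorithms experimentally.

\appendix

\section{Related work}\label{app:related}

The closest work is \citet{gu2025}, whose main algorithm privatizes each distribution by the mechanism of \citet{he2023}. Recent synthetic data mechanisms adapt to the geometry of the data \citep{he2026,zare2026}, but the worst-case rate for releasing a whole measure in $W_1$ remains $(\epsilon n)^{-1/d}$. \citet{gu2025} also observe that changing one point can move all the atoms of a barycenter far. This is consistent with Lemma \ref{lem:exchange}, which compares only costs.

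For $m=p=1$, the problem is the geometric median. Private multiplicative guarantees for it are due to \citet{haghifam2024}; see also \citet{kumar2025}. Lemma \ref{lem:center} follows their plan of localizing with a quantile radius and then optimizing. It uses shrinking balls as in \citet{biswas2020} and inexact gradients as in \citet{feldman2017}.

Projecting, solving privately in low dimension and lifting the centers is the scheme of \citet{balcan2017} and \citet{ghazi2020} for clustering. Finding a radius and then a heavy cell of a random grid appears in \citet{nissim2016}, and keeping the heaviest cells at each scale appears in \citet{chang2021}. Proposition \ref{prop:ineff} uses the conversion from robustness to privacy of \citet{asi2023} and \citet{hopkins2023}. Theorem \ref{thm:lower} is a packing argument in the style of \citet{hardt2010}.

\citet{bansil2022} use an exchange graph between two transport maps to prove the stability of semi-discrete transport cells. The path decomposition in Lemma \ref{lem:exchange} is of the same kind. Alternating between trimming and solving is a familiar heuristic for clustering with outliers \citep{chawla2013}. \citet{yang2024} approximate sparse barycenters with free weights under an objective that discards outliers, and their factor $(2+\sqrt z)^2$ arises in the same way as that of Corollary \ref{cor:pool}. Proposition \ref{prop:robust} differs in that it bounds the full cost on the uncontaminated instance and preserves the ratio $z$.

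\section{Additional preliminaries and lemmata}\label{app:lemmata}

\subsection{Differential privacy}

We use post-processing, adaptive composition, group privacy, and the Laplace and exponential mechanisms as in \citet{dwork2014}.

\begin{lemma}[{Sparse vector; \citealp[Section 3.6]{dwork2014}}]\label{lem:svt}
Given a threshold and $h$ queries of sensitivity $\Delta$, there is an $\epsilon$-DP algorithm that scans the queries in order and stops at the first one that it judges to be below the threshold. With probability $1-\xi$, all its comparisons are correct up to $O(\Delta\log(2h/\xi)/\epsilon)$.
\end{lemma}

\begin{lemma}[Heaviest cells]\label{lem:top}
Given $U$ disjoint, efficiently indexed cells $Q$, add independent Laplace noise of scale $2/(\epsilon N)$ to each $\bar\mu(Q)$. Report the $T$ cells with the largest results, or all cells if $U\le T$. This is $\epsilon$-DP and takes time $\operatorname{poly}(N,T,\log U)$. With probability $1-\xi$, every noise has magnitude at most $2\ln(U/\xi)/(\epsilon N)$.
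\end{lemma}

\begin{proof}
Privacy and accuracy are those of the Laplace mechanism. For the empty cells, it suffices to sample the top $T$ order statistics of their noises and give these uniformly random distinct labels; compare \citet{balcer2018}.
\end{proof}

\begin{lemma}[\citealp{bun2016}]\label{lem:gauss}
Let $\epsilon\le1$ and $\delta\le\frac12$. Answering $J$ adaptive vector queries of $\ell_2$-sensitivity $\Delta$ with $\mathcal N(0,b^2I)$ noise is $(\epsilon,\delta)$-DP for some $b=O(\Delta\sqrt{J\log(1/\delta)}/\epsilon)$.
\end{lemma}

\subsection{JL transform}

\citet{makarychev2019} prove Theorem \ref{thm:jl} for all partitions of a finite set into $m$ parts, with $d'$ independent of the size of the set. For each integer $r$, apply their result to a set that has $r$ distinct points within distance $1/r$ of each $x_{i,a}$. With probability at least $1-\xi$, the conclusion holds for infinitely many $r$. Every assignment is a limit of partitions of these sets, and $\operatorname{val}$ is continuous in the weights and the points. This gives the stated form.

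\subsection{Useful lemmata}

\begin{lemma}\label{lem:grid}
Consider a grid of cubes of diameter $r$ in $\R^d$. A ball of radius $Ar$ meets at most $(5(A+1))^d$ cells. If the grid is uniformly shifted, it separates $x$ and $y$ with probability at most $d\|x-y\|/r$.
\end{lemma}

\begin{proof}
The cubes have side $r/\sqrt d$. Those meeting the ball lie in a ball of radius $(A+1)r$, and the unit ball has volume at most $(2\pi e/d)^{d/2}\le(5/\sqrt d)^d$. The separation probability is at most $\|x-y\|_1\sqrt d/r$.
\end{proof}

\begin{lemma}\label{lem:gamma}
With probability $1-\xi$, a sum of $h$ independent exponential variables of mean $b$ is at most $2b(h+\ln(1/\xi))$. The norm of a vector in $\R^d$ with density proportional to $e^{-\|\cdot\|/b}$ is distributed as such a sum with $h=d$.
\end{lemma}

\begin{proof}
The sum $Z$ has $\mathbb Ee^{Z/(2b)}=2^h$, so Markov's inequality gives the first claim. Polar coordinates give the second.
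\end{proof}

\section{Deferred proofs}

\subsection{Proof of Lemma \ref{lem:exchange}}\label{app:exchange}

Let $\tau$ be an optimal plan from $\mu$ to $y'$, and let $E:=c(\pi',y)+c(\tau,y')$.

(Matching the atoms) Put $\omega_i:=\min(\mu_i,\mu_i')$ and
\[
M_{jl}:=\frac mk\sum_i\sum_{x:\,\omega_i(x)>0}\omega_i(x)\,\frac{\pi_i'(x,j)}{\mu_i'(x)}\,\frac{\tau_i(x,l)}{\mu_i(x)}.
\]
Every row and column of $M$ sums to at most $1$, and its entries sum to at least $m(1-\eta)\ge m-\frac12$. From $\|y_j-y_l'\|^p\le2^{p-1}(\|x-y_j\|^p+\|x-y_l'\|^p)$ we get
\[
\sum_{j,l}M_{jl}\|y_j-y_l'\|^p\le2^{p-1}mE.
\]
The bipartite matching polytope is integral, so $M$ is a convex combination of matchings. A matching that is not perfect has at most $m-1$ edges. Hence the perfect matchings carry weight at least $\frac12$, and one of them has cost at most $2^pmE$. Relabeling $y'$ and $\tau$ along it, we may assume
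\begin{equation}\label{eq:match}
\sum_j\|y_j-y_j'\|^p\le2^pmE.
\end{equation}

(Swapping along paths) Fix $i$, and form a bipartite graph between the points $x$ and the labels $j\in[m]$. Send flow $(\tau_i-\pi_i')_+(x,j)$ from $x$ to $j$, and flow $(\pi_i'-\tau_i)_+(x,j)$ from $j$ to $x$. Flow is conserved at every label, and the net outflow at $x$ is $\mu_i(x)-\mu_i'(x)$. Decompose the flow into cycles and simple paths from sources to sinks. The paths have total weight $\eta_i:=\frac12\sum_x|\mu_i(x)-\mu_i'(x)|$.

Let $\psi_i^+(x,j)$ be the flow that the paths send from $x$ to $j$, and $\psi_i^-(x,j)$ the flow that they send from $j$ to $x$. Then $0\le\psi^+\le\tau$ and $0\le\psi^-\le\pi'$. Moreover,
\[
\sum_j(\psi_i^+-\psi_i^-)(x,j)=\mu_i(x)-\mu_i'(x),\qquad
\sum_x\psi_i^+(x,j)=\sum_x\psi_i^-(x,j)\le\eta_i,
\]
where the inequality holds because a simple path visits $j$ at most once. It follows that
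\[
\pi:=\pi'+\psi^+-\psi^-\qquad\text{and}\qquad\tau':=\tau-\psi^++\psi^-
\]
are plans for $\mu$ and $\mu'$ respectively. Also $\|\psi^\pm\|_{\rm col}\le\eta$, so $\|\pi-\pi'\|_{\rm col}\le2\eta$.

(Cost of the swap) We have
\[
c(\pi,y)+c(\tau',y')=E+\big[c(\psi^+,y)-c(\psi^+,y')\big]+\big[c(\psi^-,y')-c(\psi^-,y)\big].
\]
Minkowski's inequality and \eqref{eq:match} give
\[
\big|c(\psi^\pm,y)^{1/p}-c(\psi^\pm,y')^{1/p}\big|\le\Big(\eta\sum_j\|y_j-y_j'\|^p\Big)^{1/p}\le h:=2(m\eta E)^{1/p}\le2E^{1/p}.
\]
The subtracted term in each bracket is at most $E$, since $\psi^+\le\tau$ and $\psi^-\le\pi'$. By convexity, each bracket is at most
\[
(E^{1/p}+h)^p-E\le p(3E^{1/p})^{p-1}h=\tfrac12\kappa(\eta)E.
\]
The lemma follows because $\cost_{\mu'}(y')\le c(\tau',y')$.\qed

\subsection{Proof of Proposition \ref{prop:robust}}\label{app:robust}

(Runtime) The array $\sigma$ in $\mathsf{Trim}$ is a minimum-cost flow of prescribed value. After scaling by $mn/\eta$, the capacities and the value are integers. We may therefore take each $\mu^s$ to be a dataset with $mn/\eta$ points per measure, which is a valid input to $\Approx$.

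(Trimming) By construction, $\TV(\mu^s,\tilde\mu)\le\eta$ and $\cost_{\mu^s}(y^s)\le c(\sigma,y^s)$. We claim that
\begin{equation}\label{eq:trim}
\cost_{\mu^s}(y^s)\le\cost_{\mu''}(y^s)\qquad\text{whenever }\TV(\mu'',\tilde\mu)\le\eta.
\end{equation}
Indeed, restrict an optimal plan from $\mu''$ to $y^s$ to the submeasures $\min(\mu_i'',\tilde\mu_i)$, and scale it down to average mass $1-\eta$. The result is feasible in the problem that defines $\sigma$.

(Contraction) Write $\kappa:=\kappa(2\eta)$. Since $\kappa\le\frac12$, we have $2\eta\le\frac1{2m}$. Let $y^\circ$ be optimal for $\mu^\circ$, and put
\[
O:=\OPT_{\mu^\circ},\qquad V:=zO+t,\qquad a_s:=\cost_{\mu^s}(y^s),\qquad b_s:=\cost_{\mu^s}(y^\circ).
\]
As $\TV(\mu^\circ,\mu^s)\le2\eta$, Lemma \ref{lem:exchange} applies with $(\mu,\mu',y,y')=(\mu^\circ,\mu^s,y^s,y^\circ)$. It gives
\[
\cost_{\mu^\circ}(y^s)+b_s\le(1+\kappa)(a_s+O).
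\]
By \eqref{eq:trim}, the first term is at least $a_s$. Hence
\begin{equation}\label{eq:bs}
b_s\le(1+\kappa)O+\kappa a_s.
\end{equation}
Apply \eqref{eq:trim} at step $s+1$ with $\mu''=\mu^s$, then the guarantee of $\Approx$, and then \eqref{eq:bs}:
\[
a_{s+1}\le\cost_{\mu^s}(y^{s+1})\le zb_s+t\le\tfrac32V+\tfrac12a_s.
\]
Since $a_0\le1$, we obtain $a_S\le3V+2^{-S}$.

(Output) Lemma \ref{lem:exchange}, applied to $(\mu^\circ,\mu^S,\hat y,y^\circ)$, gives a plan $\pi^\circ$ with $\|\pi^\circ-\pi'\|_{\rm col}\le4\eta$ and
\[
c(\pi^\circ,\hat y)\le(1+\kappa)(zb_S+t+O)-b_S.
\]
The coefficient of $b_S$ is nonnegative, so we may substitute \eqref{eq:bs}. This yields
\[
c(\pi^\circ,\hat y)\le(1+\kappa)^2V+(1+\kappa)z\kappa a_S\le(1+\beta)^2V+\tfrac32\beta(3V+2^{-S})\le(1+7\beta)V+2^{-S}.\qed
\]

\subsection{Proof of Proposition \ref{prop:coreset}}\label{app:coreset}

(Privacy and runtime) Each $q_s$ has sensitivity $2/N$. Given $G$, the vector $(g_\sharp\mu_i)_i$ has $\ell_1$-sensitivity $2/n$. Thus steps 1, 2, 3 and 5 are each $\epsilon/4$-DP. Only nonempty cells contribute to $q_s$, and the rounding in step 5 can be done greedily. Lemma \ref{lem:top} bounds the time for steps 2 and 3.

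For utility, we use five events that each fail with probability at most $\xi$. Note that $L\ge\log(m/\xi)$ and $T\ge4m$. Let $y^*$ be an optimal tuple. Averaging its optimal couplings shows that $W_1(\bar\mu,y^*)\le W_p(\bar\mu,y^*)\le\rho\le1$.

(Scale) Choose $s\in\{0,\dots,S\}$ with $\rho\le2^{-s}<2\rho$. The measure $y^*$ gives every cell a mass in $\frac1m\mathbb Z$. So $q_s$ is at most twice the mass that a fixed $W_1$-optimal coupling of $\bar\mu$ and $y^*$ moves between different cells. By Lemma \ref{lem:grid},
\[
\mathbb Eq_s\le\frac{2d\rho}{K2^{-s}}\le\eta\xi.
\]
Thus $q_s\le\eta$ with probability $1-\xi$. With probability $1-\xi$, the error in Lemma \ref{lem:svt} is $O((S+L)/(\epsilon N))\le\eta$. On these two events, the scan stops no later than at index $s$. So $R\le2K\rho$, and the selected grid has $q$-value at most $3\eta$.

(Heavy cells) A cell of mass at most $\frac1{2m}$ contributes its whole mass to the $q$-value. Such cells therefore have total mass at most $3\eta$. Since $R\ge\sqrt d\,2^{-S}$, step 2 ranges over at most $(2^S+2)^d$ cells. With probability $1-\xi$, all its noises are $O((Sd+L)/(\epsilon N))\le\frac1{8m}$.

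A cell of mass above $\frac1{2m}$ then has noisy mass above $\frac3{8m}$. Fewer than $4m$ cells have such a noisy mass, because each of them has true mass above $\frac1{4m}$. Hence $H_0$ contains every cell of mass above $\frac1{2m}$, and it covers mass at least $1-3\eta$.

(Refinement) Each level of step 3 has at most $4m2^{Ld}$ cells. With probability $1-\xi$, all noises at all levels are $O(L^2d/(\epsilon N))\le\eta/(2T)$. Fix such an outcome. For $X\sim\bar\mu$, put
\[
Z:=\dist(X,G),\qquad\Delta:=\min_j\|X-y_j^*\|,
\]
and note that $\mathbb E\Delta^p\le\rho^p$. By Lemma \ref{lem:grid}, at most $T$ cells of level $\ell$ meet $\bigcup_jB_{y_j^*}(r_\ell/\beta)$. The true mass of $H_\ell$ is at least that of any family of at most $T$ cells, minus $2T\cdot\eta/(2T)=\eta$. Every data point in a cell of $H_\ell$ is within $r_\ell$ of $G$. Therefore
\[
\Pr[Z>R]\le3\eta,\qquad\Pr[Z>r_\ell]\le\Pr[\beta\Delta>r_\ell]+4\eta\quad(1\le\ell\le L).
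\]
For $r_L\le v<R$, choose $\ell\ge1$ with $r_\ell\le v<2r_\ell$. We find that
\[
\Pr[Z>v]\le\Pr[2\beta\Delta>v]+4\eta\qquad\text{for all }v\ge r_L.
\]
Both probabilities are multiples of $1/N$, so $4\eta$ may be replaced by $\lfloor4\eta N\rfloor/N$. Declare the $\lfloor4\eta N\rfloor$ points with the largest $Z$ exceptional. For $v\ge r_L$, the non-exceptional points with $Z>v$ then have mass at most $\Pr[2\beta\Delta>v]$. Integrating, and using $r_L\le\beta\rho$, we get
\[
\mathbb E\big[Z^p\,\mathbf 1_{\text{not exceptional}}\big]\le r_L^p+(2\beta\rho)^p\le(3\beta\rho)^p.
\]

(Counts) The measure $g_\sharp\mu_i$ is itself a candidate in the rounding of step 5. So $\|\tilde\mu_i-g_\sharp\mu_i\|_1$ is at most twice the $\ell_1$-norm of the noise added to it. Since $|G|\le(L+1)T$, Lemma \ref{lem:gamma} gives, with probability $1-\xi$,
\[
\TV(\tilde\mu,g_\sharp\mu)\le\frac{16(|G|+\ln(1/\xi))}{\epsilon n}\le\eta.\qed
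\]

\subsection{Proof of Lemma \ref{lem:center}}\label{app:center}

Let $y^*\in B$ minimize $\Phi$. Put $\rho:=\max(\Phi(y^*)^{1/p},2^{-S})$ and $r_s:=2^{-s}$. Let $\theta=\zeta^2$, where $\zeta\le\frac16$ is chosen at the end.

(Location) Start from $c_0=0$. For $0\le s<S$, query $f(x)=(P_{B_{c_s}(r_s)}(x)-c_s)/r_s$, and let $c_{s+1}$ be $c_s$ plus $r_s$ times the answer. If $\|c_s-y^*\|\le r_s$, the projection fixes $y^*$, and so
\[
\|c_{s+1}-y^*\|\le\int\|x-y^*\|\,d\sigma+\theta r_s\le\rho+r_s/4.
\]
This is at most $r_{s+1}$ when $r_s\ge4\rho$. Let $s_0\le S$ be the first index with $r_{s_0}<4\rho$. By induction, $\|c_{s_0}-y^*\|\le r_{s_0}$. Each later step has length at most $\frac54r_s$, so $\|c_S-y^*\|\le\frac72r_{s_0}\le14\rho$. The point $o:=P_B(c_S)$ thus satisfies $\Phi(o)\le(15\rho)^p$.

(Radius) For $0\le s\le S$, query the indicator of $\|x-o\|>r_s$, placed in the first coordinate. Let $R$ be the smallest $r_s$ whose answer is at most $2\zeta$. The value $r_0=1$ qualifies when the answers are accurate, and we use it by default otherwise. The mass outside $B_o(R)$ is at most $3\zeta$. Either $R=2^{-S}\le\rho$, or the mass outside $B_o(R/2)$ exceeds $\zeta$ and Markov's inequality applies. In both cases $R\le30\rho\,\zeta^{-1/p}$.

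(Descent) Let $\sigma':=(P_{B_o(R)})_\sharp\sigma$, and let $\Phi'$ be its cost function. This function is convex and has a minimizer in $B_o(R)$. At any point of that ball, it has a subgradient that is the $\sigma$-average of an explicit function of norm at most $D:=p(2R)^{p-1}$. One query estimates this subgradient within $\theta D$.

Run $J':=\lceil\theta^{-2}\rceil$ steps of projected subgradient descent on $B_o(R)$, starting at $o$, with step size $R/(2D\sqrt{J'})$. Return the average iterate $y$. The estimates have norm at most $2D$, so the standard regret bound gives
\[
\Phi'(y)-\min\Phi'\le\frac{2DR}{\sqrt{J'}}+2R\theta D\le2p\theta(2R)^p\le2p\,60^p\zeta\rho^p.
\]
Since $\min\Phi'\le\Phi'(o)\le\Phi(o)$, it also follows that $\Phi'(y)=O_p(\rho^p)$.

Finally, apply Lemma \ref{lem:exchange} with $m=k=1$ to $(\sigma,\sigma',y,y^*)$:
\[
\Phi(y)-\Phi(y^*)\le\Phi'(y)-\Phi'(y^*)+4p\,3^{p-1}(3\zeta)^{1/p}\big(\Phi'(y)+\Phi(y^*)\big)\le O_p(\zeta^{1/p})\rho^p.
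\]
For small enough $\zeta=\zeta(p,\beta)$, this is at most $\beta\rho^p\le\beta\Phi(y^*)+2^{-S}$.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

(Parameters) Let $\beta=\beta(p,\gamma)<\frac14$ be small, as specified at the end, and take $\theta$ from Lemma \ref{lem:center}. Let $\eta:=1/(6qm)$, where the integer $q=q(p,\gamma,z)$ is large enough that
\[
z\kappa(12\eta)\le\beta\qquad\text{and}\qquad53m\eta\le\theta/2.
\]
Put $\xi_0:=\xi/8$ and $S:=\lceil\log(2^{p+3}z/\alpha)\rceil=O(\Lambda)$. Choose an integer $d_0=O(\lambda)$ that is large enough for Theorem \ref{thm:jl} with parameters $(\beta,\xi_0)$, and that is at least $\max(\lambda,2\ln\frac1{\eta\xi_0})$.

The projected data have dimension $d':=\min(d,d_0)$. In Proposition \ref{prop:coreset} we therefore have $L=O(\lambda)$, $T=m2^{O(d')}$ and $1/\eta=O(m)$. For large $C$, its two conditions follow from \eqref{eq:A} and \eqref{eq:B}.

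(Runtime) Since $2^{O(d')}\le(2m/\xi)^{O(1)}$, all steps take polynomial time.

(Privacy) Step 2 is $\epsilon/2$-DP, and step 3 is post-processing. Fix $\Pi$ and the outputs of these steps. The probability vector $w(i,a)$ then depends only on $i$ and $x_{i,a}$. So in each round of step 5, changing one point changes the $m$ noiseless answers by at most $2m/N$ in the sum of their norms. Each round is thus $\epsilon/(2J)$-DP, and the whole algorithm is $\epsilon$-DP.

(Good events) Write $v_{i,a}:=\Pi x_{i,a}$. Let $\OPT$, $\OPT_v$ and $\OPT_u$ be the optima for the points $x$, $v$ and $u$. With probability $1-7\xi_0$, the following all hold.
\begin{itemize}
\item If $d>d_0$, the conclusion of Theorem \ref{thm:jl} holds. Applying it to an optimal plan gives $\OPT_v\le(1+\beta)2^{-p}\OPT$. This inequality is trivial if $d\le d_0$.
\item At most $\eta N$ indices have $u_{i,a}\ne v_{i,a}$. If $d\le d_0$ there are none. Otherwise each index has this property with probability at most $\Pr[\chi^2_{d_0}>4d_0]\le e^{-d_0/2}\le\eta\xi_0$, and Markov's inequality applies.
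\item $(G,\tilde\mu)$ is an $(\eta,3\beta\rho)$-robust coreset of $u$, where $\rho:=\max(\OPT_v^{1/p},2^{-S})$. Here we use $\OPT_u\le\OPT_v$, which holds because $P_B$ is $1$-Lipschitz.
\end{itemize}

(A cheap plan in low dimension) Call an index \emph{bad} if it is exceptional for the coreset or has $u_{i,a}\ne v_{i,a}$. At most $5\eta N$ indices are bad. Let $x^\circ_{i,a}:=v_{i,a}$ for bad indices and $x^\circ_{i,a}:=g(u_{i,a})$ for the others. The instance $\mu^\circ$ formed by these points satisfies
\begin{equation}\label{eq:circ}
\TV(\mu^\circ,\tilde\mu)\le6\eta,\qquad\frac1N\sum_{i,a}\|x^\circ_{i,a}-v_{i,a}\|^p\le(3\beta\rho)^p.
\end{equation}
By \eqref{eq:mink}, $\OPT_{\mu^\circ}\le(1+3\beta)^p\rho^p$. Put $U:=z\rho^p+t+2^{-S}\ge\rho^p$. Proposition \ref{prop:robust}, with $6\eta$ in place of $\eta$, gives a plan $\pi^\circ$ for $\mu^\circ$ with
\begin{equation}\label{eq:plan}
c(\pi^\circ,\hat y)\le(1+O_p(\beta))U,\qquad\|\pi^\circ-\pi'\|_{\rm col}\le24\eta,\qquad\TV(\mu^\circ,\mu')\le12\eta.
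\end{equation}
Define the assignment $w^\circ_j(i,a):=\pi_i^\circ(x^\circ_{i,a},j)/\mu_i^\circ(x^\circ_{i,a})$. It has $\frac1n\sum_aw_j^\circ(i,a)=\frac1m$ for all $i$ and $j$, so it also defines a plan for the original dataset. Let
\[
A:=\frac1N\sum_{i,a,j}w_j^\circ(i,a)\|v_{i,a}-\hat y_j\|^p.
\]
Minkowski's inequality and \eqref{eq:circ} give $A^{1/p}\le c(\pi^\circ,\hat y)^{1/p}+3\beta U^{1/p}$. Since $\rho^p\le(1+\beta)2^{-p}\OPT+2^{-S}$, we conclude that
\begin{equation}\label{eq:Abound}
2^pA\le(1+O_p(\beta))\big(z\,\OPT+2^pt+2^{p+1}z2^{-S}\big).
\end{equation}
If $d\le d_0$, the output $2\hat y$ has cost at most $2^pA$.

(Lifting) Suppose that $d>d_0$. For each $j$, consider the probability measure
\[
\sigma_j:=\frac mN\sum_{i,a}w_j^\circ(i,a)\,\delta_{x_{i,a}},
\]
with cost function $\Phi_j$. We show that the answers given to copy $j$ are accurate for $\sigma_j$.

If $(i,a)$ is not bad, then $w_j(i,a)=\phi_i(x^\circ_{i,a},j)$. Also, $\mu_i'(x)\phi_i(x,j)=\pi_i'(x,j)$ for all $x$. Hence \eqref{eq:plan} gives
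\begin{align*}
\frac1N\sum_{i,a}|w_j(i,a)-w_j^\circ(i,a)|
&\le5\eta+\frac1k\sum_{i,x}\big|\mu_i^\circ(x)\phi_i(x,j)-\pi_i^\circ(x,j)\big|\\
&\le5\eta+2\,\TV(\mu^\circ,\mu')+\|\pi'-\pi^\circ\|_{\rm col}\le53\eta.
\end{align*}
For every query $f$, the noiseless answer is therefore within $53m\eta\le\theta/2$ of $\int f\,d\sigma_j$. By Lemma \ref{lem:gamma}, with probability $1-\xi_0$, all $mJ$ noise vectors have norm at most
\[
\frac{8mJ}{\epsilon N}\Big(d+\ln\frac{mJ}{\xi_0}\Big)=O\Big(\frac{m\Lambda(d+\log\Lambda)}{\epsilon N}\Big)\le\frac\theta2.
\]
Here we used $J=O(\Lambda)$, $d>d_0\ge\lambda$ and \eqref{eq:B}. Lemma \ref{lem:center} and Theorem \ref{thm:jl} now show that the output $y$ satisfies
\[
\cost_\mu(y)\le\frac1m\sum_j\Phi_j(y_j)\le(1+\beta)\operatorname{val}(w^\circ;x)+2^{-S}\le(1+\beta)^22^pA+2^{-S}.
\]

(Total error) Choose $\beta$ so that $(1+\beta)^2$ times the factor $1+O_p(\beta)$ in \eqref{eq:Abound} is at most $1+\gamma$. In both cases, with probability $1-\xi$, the cost is at most
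\[
z(1+\gamma)\OPT+2^{p+1}t+(2^{p+2}z+1)2^{-S}\le z(1+\gamma)\OPT+2^{p+1}t+\alpha.
\]

(Approximate DP) Since $d'=O(\lambda)$, condition \eqref{eq:Bp} also implies the second condition of Proposition \ref{prop:coreset}. Each round of step 5 has $\ell_2$-sensitivity at most $2m/N$. By Lemma \ref{lem:gauss}, we may use Gaussian noise there, with $b=O(m\sqrt{J\log(1/\delta)}/(\epsilon N))$. With probability $1-\xi_0$, every noise vector has norm at most
\[
b\big(\sqrt d+\sqrt{2\ln(mJ/\xi_0)}\big)=O(b\sqrt{dJ}).
\]
This is at most $\theta/2$ by \eqref{eq:Bp}. The rest of the proof is unchanged.\qed

\subsection{Proofs of Theorem \ref{thm:allm}, Corollary \ref{cor:pool} and Proposition \ref{prop:ineff}}\label{app:large}

\begin{proof}[Proof of Theorem \ref{thm:allm}]
Put $E:=(\epsilon n)^{-\min(1,p/d)}$. If $\epsilon n<8^d$, then $E\ge8^{-p}$ and we may output $\delta_0$. Otherwise, let $M_\ell:=(8\cdot2^\ell)^d$, and let $L\ge0$ be the largest integer with $M_L\le\epsilon n$. Take nested grids of cubes of diameter $2^{-\ell}$ for $0\le\ell\le L$. By Lemma \ref{lem:grid}, at most $M_\ell$ cells of level $\ell$ meet $B$.

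(Algorithm and privacy) For every such cell $Q$ and every $i$, release $\mu_i(Q)+Z_{i,Q}$, where $Z_{i,Q}$ is Laplace noise of scale $2(L+1)/(\epsilon n)$. This is $\epsilon$-DP. For a vector $f$ indexed by these cells, put
\[
\|f\|_*:=\sum_{\ell=0}^L2^{-\ell p}\sum_{Q\text{ of level }\ell}|f(Q)|.
\]
Fix a point of $B$ in each finest cell. Let $\mu_i'$ be an $n$-point empirical measure on these points whose cell masses are $\|\cdot\|_*$-closest to the released ones. Dynamic programming over the tree of cells finds it. Output $\Approx(\mu')$. The running time is as claimed because $8^d\le M_L\le\epsilon n$.

(Utility) Some candidate for $\mu_i'$ has the same cell masses as $\mu_i$, so $\|\mu_i-\mu_i'\|_*\le2\|Z_i\|_*$. As in \citet{weed2019}, couple $\mu_i$ and $\mu_i'$ greedily inside cells, from the finest level to the coarsest. The mass left after level $\ell$ is $\frac12\sum_Q|\mu_i(Q)-\mu_i'(Q)|$, summed over that level. The part of it that is matched next moves at most $2^{1-\ell}$. Thus
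\[
W_p^p(\mu_i,\mu_i')\le2^{-Lp}+2^p\|Z_i\|_*.
\]
By Lemma \ref{lem:gamma} and a union bound over the levels, with probability $1-\xi$,
\[
\frac1k\sum_i\|Z_i\|_*\le\frac{4(L+1)}{\epsilon n}\sum_{\ell=0}^L2^{-\ell p}\Big(M_\ell+\ln\frac{L+1}\xi\Big).
\]
Since $1\le M_\ell\le\epsilon n$, we have $2^{-\ell p}M_\ell/(\epsilon n)=8^pM_\ell^{1-p/d}/(\epsilon n)\le8^pE$. The maximality of $L$ gives $2^{-Lp}\le16^pE$. Hence $h^p:=\frac1k\sum_iW_p^p(\mu_i,\mu_i')=\tilde O(E)$. By two applications of \eqref{eq:mink}, the output $y$ satisfies
\[
\cost_\mu(y)^{1/p}\le\big(z(\OPT_\mu^{1/p}+h)^p+t\big)^{1/p}+h.
\]
To finish, apply $(a+b)^p\le(1+\beta)a^p+O_{p,\beta}(b^p)$ twice, with $(1+\beta)^2=1+\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pool}]
Run the algorithms on $\bar\mu$, viewed as one distribution of $N$ points. Let $y^*$ be optimal for $\mu$. Then $\OPT_{\bar\mu}\le W_p^p(\bar\mu,y^*)\le\OPT_\mu$, and every $y$ satisfies
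\[
\cost_\mu(y)^{1/p}\le\OPT_\mu^{1/p}+W_p(y^*,y)\le2\,\OPT_\mu^{1/p}+W_p(\bar\mu,y).
\]
Insert the guarantee for $\bar\mu$, with a smaller $\gamma$, and conclude as in the previous proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ineff}]
Run Algorithm \ref{alg:robust} with an exact solver, $\beta=\gamma/7$, an admissible $\eta=\Theta(1/m)$, and $2^{-S}\le\alpha/2$. Round each output atom to a fixed $\frac\alpha{2p}$-net of $B$. This changes the cost on any dataset by at most $\alpha/2$. We obtain a map $F$ on datasets whose range $\mathcal Y$ has $\ln|\mathcal Y|=O(md\Lambda)$.

Score $y\in\mathcal Y$ by the least number of points of $\mu$ that must be changed to reach a dataset $\tilde\mu$ with $F(\tilde\mu)=y$. The score has sensitivity $1$ and minimum $0$. With probability $1-\xi$, the exponential mechanism returns a $y$ of score at most $\frac2\epsilon\ln(|\mathcal Y|/\xi)\le\eta N$. Then $y=F(\tilde\mu)$ for some $\tilde\mu$ with $\TV(\mu,\tilde\mu)\le\eta$. Proposition \ref{prop:robust} with $\mu^\circ=\mu$ completes the proof.
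\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We may assume that $\alpha>0$. Put $r:=2\alpha^{1/p}$. Draw $Y_1,\dots,Y_s$ independently and uniformly from $B$, and let $\nu_Y:=\frac1s\sum_j\delta_{Y_j}$. Since $s$ divides $n$, the instance with all $\mu_i=\nu_Y$ is a dataset. Since $s$ divides $m$, its optimum is $0$. On this dataset, the output $\nu$ satisfies $W_1(\nu,\nu_Y)\le r/2$ with probability at least $\frac12$.

Fix any reference dataset. It differs from each of these datasets in at most $N$ points. By group privacy, the output on the reference dataset satisfies the same inequality with probability at least $\frac12e^{-\epsilon N}$, for each $Y$. Averaging over $Y$ yields a measure $\nu$ with
\[
\Pr_Y\big[W_1(\nu,\nu_Y)\le r/2\big]\ge\tfrac12e^{-\epsilon N}.
\]
Fix a tuple $y$ in this event. Every $Y$ in the event has $W_1(\nu_Y,\nu_y)\le r$. Hence $\sum_j\|Y_j-y_{\tau(j)}\|\le sr$ for some permutation $\tau$. For any point $x$,
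\[
\mathbb Ee^{-d\|Y_j-x\|/r}\le\frac1{\operatorname{vol}(B)}\int_{\R^d}e^{-d\|v\|/r}\,dv=2^dd!\,(r/d)^d\le(2r)^d.
\]
Markov's inequality and a union bound over $\tau$ give
\[
\tfrac12e^{-\epsilon N}\le s^se^{sd}(2r)^{sd}.
\]
Taking $(sd)$th roots, we obtain $\alpha^{1/p}\ge\frac1{8e}s^{-1/d}e^{-\epsilon N/(sd)}$.\qed

\end{document}
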